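# TraceMax: order-optimal watermarking of LLMs with gradual hidden reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning model may spend its randomness on a hidden trace and then print an answer that the trace determines. A watermark applied to the answer then has no entropy to use, and selecting among independent answers costs about $1/P_{FA}$ generations at false-alarm probability $P_{FA}$. We propose TraceMax, which selects among drafts of the hidden chunks by completing them into answers. Its detector reads only the answer. For every model, it is exactly distortion-free (for one answer, on average over the key).

Call a model $(N,d)$-gradual if a constant share of its answer is decided in $N$ uniformly small steps, spread over $d$ effective directions. With $Q$ completions, constant power and a model-agnostic detector, we prove that the best worst-case exponent over these models is
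$$\log\frac1{P_{FA}}\;\asymp\;N\log\Big(1+\frac{\min(\sqrt Q,d)}{N}\Big),$$
once the right side exceeds a constant. TraceMax attains it, even under key-blind attacks that leave a constant similarity margin. No scheme that outputs only answers the model can produce has a better order, distortion-free or not. For large $N$ and $d$, the cost of a watermark is therefore $\Theta(\log^2(1/P_{FA}))$ completions.

## 1 Introduction

A generative watermark correlates the random choices of a language model with a secret key. Standard guarantees [2, 3, 4] rely on the detector seeing these choices, since each one is a token of the published text.

Reasoning models break this premise. They make their choices in a trace that is never published. The answers to a prompt can be very diverse while every answer token is predictable from the trace. The entropy exists, but it has been spent by the time the answer is written.

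WaterMax [1] suggests a remedy: fix the detector first, then use computation to search for a text that it accepts. Its basic version selects among complete answers. This applies to reasoning models, but its cost is exponential in $\log(1/P_{FA})$. Its efficient version selects chunk by chunk, which requires each chunk to be visible and to carry its own score. This paper asks how much detectability computation can buy when the chunks are hidden. We make three contributions.

- **A distortion-free search.** TraceMax compares hidden drafts through the answers they lead to. It preserves the law of the trace and the answer exactly, on average over the key, however the draft scores are correlated (Prop. 4.1).
- **A robustness formula.** For every model and every attack without access to the key, the score is proportional to a similarity margin of the attacked text, up to an explicit error (Prop. 5.1). The error can be made small for gradual models.
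- **The optimal complexity.** We determine the worst-case trade-off between detectability and completions over gradual models, up to constant factors (Theorem 6.2). The converse covers every adaptive search and every model-agnostic detector, provided the output is a possible answer of the model. It rests on a fourth-root bound for searching a Gaussian tree from its leaves (Prop. 6.1).

With $Q$ drafts of visible chunks and independent scores, the analysis of [1] gives an exponent of order $N\log(1+Q/N)$ for $Q\ge 2N$. For large $d$, hiding the chunks replaces $Q$ by $\sqrt Q$ in this formula.

## 2 Related Work

**Hidden entropy.** Token-level schemes [2, 3, 4] need conditional entropy in the tokens that the detector reads. ReasonMark [7] targets reasoning models, but it leaves the trace untouched and biases the logits of the answer. R-CoT [8] plants a triggered reasoning path in the model, so it marks the model rather than individual answers.

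**Distortion-free selection.** WaterMax is only approximately distortion-free with more than two drafts [1]. Bahri and Wieting [5] obtain exactness for visible chunks under an independence condition on the hash seeds. PMark [9] selects among visible sentences. Closest to our goal, Yossef, Patashnik and Zamir [6] give an exact semantic watermark for any generator by selecting among $Q$ independent outputs. They also show that all such schemes have detection probability at most $Q\,P_{FA}$. We pass this ceiling by resuming generation from prefixes of the trace.

**Search complexity.** Rollouts are a standard way to guide decoding [11]. Lower bounds for searching branching random walks [12] and continuous random energy models [13] let the algorithm read the values of internal nodes. Here it reads only noisy leaves, which leads to a different law.

**Borrowed ideas.** Our detector is the Gaussian score of [1], in a vector form that SemField [10] also uses. Whitening by innovations is classical [14]. Using it to exploit private Gaussian information without changing the law of one's actions is in the spirit of Kyle's insider model [15]. The converse measures information on a tree by conductances, as in [16], and uses a Lipschitz property known from randomized smoothing [17].

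## 3 Main Idea: Scoring a hidden draft by its consequences

Fix a prompt. A *model* is a finitely supported law of $(C_1,\dots,C_{N+1},X)$. The first $N$ hidden chunks are those we will steer, $C_{N+1}$ is the rest of the trace (possibly empty), and $X$ is the answer. The generator can sample the next chunk after any prefix. It can also perform a *rollout*, which completes a prefix into an answer.

A detector sees a key and a text. It is *model-agnostic* if neither it nor the law of the key depends on the model or the prompt. Its false-alarm probability $P_{FA}$ is the largest probability, over fixed texts, of accepting that text under a random key. The power $P_D$ is the probability of accepting the watermarked, possibly attacked, answer.

Our detector uses a public map $\phi$ from texts to unit vectors of $\mathbb R^D$ and a key $K\sim\mathcal N(0,I_D)$. It accepts $y$ when
$$S(y)=\langle K,\phi(y)\rangle\ge t,\qquad\text{so that}\qquad P_{FA}=\Phi(-t),$$
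where $\Phi$ is the standard normal c.d.f. The *$h$-gram map* sends a text to the normalized indicator of its set of distinct $h$-grams. It gives the robust detector of WaterMax. Any normalized semantic embedding is also allowed.

A hidden chunk has no score, but it changes the expected score of the answer. Define
$$M_j=\mathbb E[\phi(X)\mid C_1,\dots,C_j],\qquad \Delta_j=M_j-M_{j-1}\qquad(1\le j\le N),$$
with $M_0=\mathbb E\phi(X)$. A first attempt draws $n$ drafts of chunk $j$, estimates $\langle K,M_j\rangle$ for each by rollouts, and keeps the best.

A heuristic count gives the cost. Suppose each chunk moves the expected score by about $N^{-1/2}$. A rollout has noise of order one, so a comparison needs about $N$ rollouts. In total, $N^2$ rollouts give a score of order $\sqrt N$, hence an exponent of order $N$. Sections 5 and 6 make this count rigorous.

This first attempt distorts the model. The draft scores have unequal variances and arbitrary correlations, so some drafts win more often than others. The same key also serves at every step, so early wins influence later ones.

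## 4 Watermarking chunks of hidden reasoning

### 4.1 Exploring the traces

TraceMax adds a small dither to each draft score, removes the part that is predictable from all earlier scores, and normalizes what remains. Its parameters are the number of drafts $n\ge2$, the number of rollouts per draft $m\ge1$, and a dither variance $s>0$.

**Algorithm 1 (TraceMax).** Set $\mu=0$ and $P=I_D$. For $j=1,\dots,N$:

1. Draw $n$ independent drafts of chunk $j$, given $C_1,\dots,C_{j-1}$.
2. Let $F_{j,i}$ be the average of $\phi$ over $m$ rollouts of draft $i$. Set $V_{j,i}=F_{j,i}-\frac1n\sum_{i'}F_{j,i'}$.
3. For $i=1,\dots,n$, write $V=V_{j,i}$, draw a fresh $\eta\sim\mathcal N(0,1)$, and compute
$$\xi_{j,i}=\frac{\langle K-\mu,V\rangle+\sqrt s\,\eta}{\sqrt{s+V^\top PV}},\qquad b_{j,i}=\frac{PV}{\sqrt{s+V^\top PV}}.$$
Then update $\mu\leftarrow\mu+b_{j,i}\xi_{j,i}$ and $P\leftarrow P-b_{j,i}b_{j,i}^\top$.
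4. Keep draft $I_j=\arg\max_i\xi_{j,i}$ as $C_j$.

Output the answer of a fresh rollout of $(C_1,\dots,C_N)$.

The algorithm uses $Nnm+1$ rollouts and never reads a logit.

### 4.2 Draft score independence

The analysis of WaterMax assumes that draft scores are independent. Step 3 makes them so.

**Proposition 4.1.** *For every model, every $\phi$ and all parameters, the $\xi_{j,i}$ are independent standard normal variables, independent of the sampling randomness of the model. Consequently, on average over the key, the trace and the answer produced by TraceMax have exactly the law of the model.*

Appendix A gives the proof.

## 5 Robust watermark detection

### 5.1 How the trace shapes the answer

Two statistics of the unwatermarked model control the power. With $\Sigma_j=\mathbb E[\Delta_j\Delta_j^\top\mid C_1,\dots,C_{j-1}]$, let
$$\kappa=\sum_{j=1}^N\mathbb E\|\Delta_j\|^4,\qquad \tau=\mathbb E\Big\|\sum_{j=1}^N\Sigma_j\Big\|_F^2 .$$
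The first is small when no single chunk decides much of the answer. The second is small when the decisions spread over many directions. One may read $1/\kappa$ as an effective number of decisions and $1/\tau$ as an effective dimension.

### 5.2 Robustness against key-blind attacks

A *key-blind attack* is any randomized map from the selected trace and the answer $X$ to a text $Y$. It uses independent coins, and may depend on the model, the prompt and $\phi$. Its *margin* is
$$\rho(Y)=\langle M_N-M_0,\phi(Y)\rangle .$$
If $C_1,\dots,C_N$ determine the answer, this is the similarity of $Y$ to $X$ minus the average similarity of $Y$ to a fresh answer. By Prop. 4.1, its law is the same with or without the watermark.

Let $e(n)\asymp\sqrt{\log n}$ be the expected maximum of $n$ independent standard normal variables.

**Proposition 5.1.** *For every model, every $\phi$ and every key-blind attack,*
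$$\Big\|\frac{\sqrt s}{e(n)}S(Y)-\rho(Y)\Big\|_{L^2}\le\delta:=\frac{\sqrt s}{e(n)}+\tau^{1/4}+6\sqrt{\frac{\kappa+n\tau}{s}}+5\sqrt{\frac Nm}.$$
*For any $r>0$, the threshold $t=r\,e(n)/(2\sqrt s)$ therefore gives*
$$P_{FA}\le\exp\Big(-\frac{r^2e(n)^2}{8s}\Big),\qquad P_D\ge\mathbb P(\rho(Y)\ge r)-\frac{4\delta^2}{r^2}.$$

Appendix B gives the proof. When $\delta$ is small, the detector recovers from the key alone the kind of similarity that a retrieval defense [18] computes from stored outputs. No model of the edits is needed. Insertions, deletions, reordering and paraphrase all act through $\rho(Y)$.

### 5.3 Replacing rollouts by a predictor

The proofs use only two properties of $F_{j,i}$. It is computed from the draft and its prefix without the key, and it estimates the corresponding $M_j$ with mean squared error at most $1/m$. Both propositions thus hold for a trained predictor of $M_j$ with this accuracy, and Prop. 4.1 holds at any accuracy.

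This gives one form of the distillation proposed in [1]. A single predictor serves all keys, and its errors cannot distort the output.

## 6 Computational complexity

### 6.1 Gradual models

For $d\ge1$, call a model *$(N,d)$-gradual* (for $\phi$) if
$$\mathbb E\|\Delta_j\|^4\le N^{-2}\ \text{ for all }j\le N,\qquad \tau\le 1/d,\qquad \mathbb P(\rho(X)\ge1/8)\ge0.99 .$$
Every model satisfies $\sum_j\mathbb E\|\Delta_j\|^2\le1$. The first condition asks that each chunk use at most an even share of this budget, in the fourth-moment sense. The last asks that the $N$ chunks account for a constant share of the answer.

For the converse we allow much stronger generators than TraceMax. A generator may choose hidden chunks freely and read any next-token probabilities, but it learns about the model only in this way. Its cost $Q$ is the number of distinct complete traces whose answer it inspects, even in part. A *possible answer* is one to which the model gives positive probability.

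### 6.2 A limit on every exploration strategy

Consider the $B$-ary tree of depth $N+1$. Each node $v$ at depth $1,\dots,N$ carries $W_v\sim\mathcal N(0,I_L/N)$, and each leaf $u$ carries $Z_u\sim\mathcal N(0,I_L)$. All are independent. Let $H_v$ be the sum of the $W$'s on the path from the root to $v$. Querying a leaf $u$ returns $H_u+Z_u$.

**Proposition 6.1.** *Suppose an algorithm makes $Q$ adaptive queries and then outputs a leaf $U$. For all $B,L$ and every 1-Lipschitz $f:\mathbb R^L\to\mathbb R$,*
$$\mathbb E f(H_U)-\mathbb E f(G)\le10\sqrt{N\log(1+\sqrt Q/N)}\le 10\,Q^{1/4},\qquad G\sim\mathcal N(0,I_L).$$

Appendix C gives the proof. The bound covers beam search, Monte Carlo tree search and every other strategy based on the leaves. If the $W_v$ could be read, greedy search would gain order $\sqrt N$ for a linear $f$ with only $2N$ queries.

The tree defines the *vote model*. Its trace is a uniform leaf $u$, and its answer lists the signs of the $L$ coordinates of $H_u+Z_u$. Each of the first $N$ chunks has a small influence on every token, and the trace determines the answer.

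### 6.3 The optimal trade-off

**Theorem 6.2.** *Let $N,Q\ge1$ be integers, let $d\ge1$, and set*
$$\Lambda=N\log\Big(1+\frac{\min(\sqrt Q,d)}N\Big).$$

*(i) For all $r,\beta\in(0,1)$ there are $c,\Lambda_0>0$, depending only on $r,\beta$, with the following property. If $\Lambda\ge\Lambda_0$, then TraceMax can be run on groups of consecutive chunks, with at most $Q$ rollouts and parameters depending only on $(N,d,Q,r,\beta)$, so that*
$$P_{FA}\le e^{-c\Lambda},\qquad P_D\ge\mathbb P(\rho(Y)\ge r)-\beta$$
*for every $\phi$, every $(N,d)$-gradual model and every key-blind attack. Taking $r=1/8$ and $\beta=0.01$ gives $P_D\ge0.98$ without attack.*

*(ii) There is a universal constant $C$ with the following property. Let $\phi$ be the $h$-gram map, for any $h$, and let the vocabulary and the allowed answer length be large enough in terms of $N,d,h$. Consider any model-agnostic detector and any generator of cost at most $Q$. Suppose that on every $(N,d)$-gradual model, with probability at least $2/3$, the output is a possible answer and is detected. Then $P_{FA}\ge e^{-C\Lambda}$.*

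Appendix D gives the proof. Write $\lambda=\log(1/P_{FA})$. The theorem has three regimes.

- When $\lambda$ lies between a large constant and a small multiple of $\min(N,d)$, the cost is $\Theta(\lambda^2)$. Selection among independent answers costs $\Omega(e^\lambda)$.
- When $\lambda$ exceeds a large multiple of $N$ and $d$ is large enough, the cost is $N^2e^{\Theta(\lambda/N)}$. For $N=1$, this is the exponential cost of the basic version of WaterMax.
- Once $Q\ge d^2$, more computation no longer improves the worst-case order.

In particular, a one-pass scheme has $Q=1$ and can guarantee only a bounded exponent on this class.

## 7 Conclusion

A distortion-free watermark can be embedded through choices that the detector never sees. For gradual reasoning with large $N$ and $d$, its cost is quadratic in $\log(1/P_{FA})$, and this order is optimal.

The results have limits. The constants are not optimized, and we report no experiments. How gradual deployed models are is an empirical question, although $\kappa$, $\tau$ and $\rho$ can be estimated from unwatermarked rollouts. The converse is a worst-case statement, proved on synthetic models. Finally, distortion-freeness and robustness are proved for one answer under a random key, and we make no claim about an observer who collects many answers under the same key.

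## A Proof of Proposition 4.1

Give every call to the model its own independent seed. Let $\Omega$ collect these seeds and the coins of the attack. It is independent of the key and the dithers.

Number the pairs $(j,i)$ by $k=1,\dots,Nn$ in the order of the algorithm. Let $\mu_k,P_k$ be the values after update $k$, and let $\mathcal H_k=\sigma(\Omega,\xi_1,\dots,\xi_k)$. The vectors $V_{j,i}$ and $b_{j,i}$ are functions of $(\Omega,I_1,\dots,I_{j-1})$, so $V_k$ and $b_k$ are $\mathcal H_{k-1}$-measurable.

We claim that
$$K\mid\mathcal H_k\ \sim\ \mathcal N(\mu_k,P_k).\tag{1}$$
This holds for $k=0$. Assume it for $k-1$. Given $\mathcal H_{k-1}$, the pair $(K,\xi_k)$ is jointly Gaussian, $\xi_k$ has mean $0$ and variance $1$, and $\mathrm{Cov}(K,\xi_k)=b_k$. Hence $\xi_k$ is standard normal and independent of $\mathcal H_{k-1}$. Conditioning on $\xi_k$ gives mean $\mu_{k-1}+b_k\xi_k$ and covariance $P_{k-1}-b_kb_k^\top$. This proves (1) and the first assertion.

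The indices $I_1,\dots,I_N$ are therefore independent, uniform, and independent of $\Omega$. Given the indices, the algorithm keeps at each step the draft made with a prescribed fresh seed, and it ends with a fresh rollout. This is ordinary sampling from the model. ∎

## B Proof of Proposition 5.1

We use two known facts.

- A standard Gaussian vector conditioned on a convex set of positive measure has covariance at most $I$ [19].
- If $g$ is even and convex, then $A\mapsto\sum_i g(\sigma_i(A))$ is convex, where the $\sigma_i(A)$ are the singular values of $A$ [20].

**Step 1: the key given the selections.** For an array of vectors $a=(a_{j,i})$ with row means $\bar a_j$, define
$$\mathcal C(a)=\sum_{j}\Big(a_{j,I_j}-\frac1{n-1}\sum_{i\ne I_j}a_{j,i}\Big)=\frac n{n-1}\sum_j(a_{j,I_j}-\bar a_j).$$
This map is linear and vanishes on arrays that do not depend on $i$. Suppose row $j$ is a function of $(\Omega,I_1,\dots,I_{j-1})$. Since $I_j$ is uniform and independent of these, the summands are martingale differences. Therefore
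$$\mathbb E\|\mathcal C(a)\|^2\le\frac4n\sum_{j,i}\mathbb E\|a_{j,i}\|^2.\tag{2}$$

Let $\mathcal T=\sigma(\Omega,I_1,\dots,I_N)$. The text $Y$ and all the $b_k$ are $\mathcal T$-measurable. Given $\mathcal T$, the rows $(\xi_{j,i})_i$ are independent. Each is a standard Gaussian vector conditioned on the convex cone where coordinate $I_j$ is largest, so its covariance is at most $I$. Its mean is $e(n)$ at $I_j$ and, by symmetry, $-e(n)/(n-1)$ elsewhere.

By (1), $K$ is $\sum_kb_k\xi_k$ plus a residual that is conditionally $\mathcal N(0,I-\sum_kb_kb_k^\top)$. It follows that $\mathbb E[K\mid\mathcal T]=e(n)\,\mathcal C(b)$ and $\mathrm{Cov}(K\mid\mathcal T)\preceq I$. Hence
$$\big\|S(Y)-e(n)\langle\mathcal C(b),\phi(Y)\rangle\big\|_{L^2}\le1.\tag{3}$$

**Step 2: decomposition.** Let $\Delta_{j,i}$ be the value that $\Delta_j$ would take if draft $i$ were kept. Write
$$F_{j,i}=M_{j-1}+\Delta_{j,i}+\varepsilon_{j,i},\qquad R_{j,i}=V_{j,i}-\sqrt s\,b_{j,i}.$$
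Since $\phi$ has unit norm, $\mathbb E\|\varepsilon_{j,i}\|^2\le1/m$. By linearity,
$$\sqrt s\,\mathcal C(b)=M_N-M_0-\Theta+\mathcal C(\varepsilon)-\mathcal C(R),\qquad\Theta=\frac1{n-1}\sum_j\sum_{i\ne I_j}\Delta_{j,i}.\tag{4}$$
Inequality (2) gives $\|\mathcal C(\varepsilon)\|_{L^2}\le2\sqrt{N/m}$.

Given the indices, the selected trace, $X$ and $Y$ do not depend on the seeds of the rejected drafts. Conditionally on all of these, the rejected $\Delta_{j,i}$ are independent and centered, with covariance $\Sigma_j$. Thus
$$\mathbb E\langle\Theta,\phi(Y)\rangle^2=\frac1{n-1}\,\mathbb E\Big[\phi(Y)^\top\Big(\sum_j\Sigma_j\Big)\phi(Y)\Big]\le\sqrt\tau.\tag{5}$$

**Step 3: the loss due to whitening.** Put $v_k=V_k/\sqrt s$ and $u_k=v_k^\top P_{k-1}v_k$. Then
$$R_k=\sqrt s\,\Big(I-\frac{P_{k-1}}{\sqrt{1+u_k}}\Big)v_k .$$
The matrix in parentheses lies between $0$ and $I$, so it dominates its square. Using $\log(1+u)\le u/\sqrt{1+u}$,
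$$\frac{\|R_k\|^2}{s}\le\|v_k\|^2-\frac{u_k}{\sqrt{1+u_k}}\le\|v_k\|^2-\log(1+u_k).$$
The Sherman–Morrison formula gives $P_k^{-1}=P_{k-1}^{-1}+v_kv_k^\top$, so $\det P_k^{-1}=(1+u_k)\det P_{k-1}^{-1}$. Let $\mathbf V$ have columns $V_k$. Summing over $k$ yields
$$\sum_k\|R_k\|^2\le s\,\Psi(\mathbf V/\sqrt s),\qquad\Psi(A)=\sum_ig(\sigma_i(A)),\qquad g(x)=x^2-\log(1+x^2).$$
The function $g$ is even, convex, increasing on $\mathbb R_+$, and at most $\min(x^2,x^4/2)$.

Let $\mathbf A$ and $\mathbf E$ have columns $\Delta_{j,i}$ and $\varepsilon_{j,i}$. Then $\mathbf V=(\mathbf A+\mathbf E)\Pi$, where $\Pi$ is the orthogonal projection that centers each block of $n$ columns. A projection does not increase singular values. By convexity of $\Psi$,
$$\sum_k\|R_k\|^2\le\frac s2\Psi\Big(\frac{2\mathbf A}{\sqrt s}\Big)+\frac s2\Psi\Big(\frac{2\mathbf E}{\sqrt s}\Big)\le\frac4s\|\mathbf A\mathbf A^\top\|_F^2+2\|\mathbf E\|_F^2 .$$
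Now write
$$\mathbf A\mathbf A^\top=n\sum_j\Sigma_j+\sum_{j,i}\big(\Delta_{j,i}\Delta_{j,i}^\top-\Sigma_j\big).$$
Reveal the indices first and then the drafts one at a time. The terms of the last sum are martingale differences, each with second moment at most $\mathbb E\|\Delta_j\|^4$. So $\mathbb E\|\mathbf A\mathbf A^\top\|_F^2\le2n^2\tau+2n\kappa$, and (2) gives
$$\mathbb E\|\mathcal C(R)\|^2\le\frac{32(\kappa+n\tau)}s+\frac{8N}m.\tag{6}$$

Combining (3)–(6) by the triangle inequality proves the $L^2$ bound, since $\sqrt{32}\le6$ and $2+\sqrt8\le5$.

Finally, $\Phi(-t)\le e^{-t^2/2}$. If $\rho(Y)\ge r$ and $S(Y)<t$, then $|\sqrt s\,S(Y)/e(n)-\rho(Y)|>r/2$. This has probability at most $4\delta^2/r^2$. ∎

## C Proof of Proposition 6.1

We use the following form of the Burkholder–Davis–Gundy inequality [21]. A continuous martingale $\mathcal M$ started at $0$ satisfies $\mathbb E|\mathcal M_t|^p\le(4p)^{p/2}\,\mathbb E\langle\mathcal M\rangle_t^{p/2}$ for $p\ge2$.

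Fix the coins of the algorithm. Sums over $v$ run over the nodes at depths $1,\dots,N$, and $v^-$ is the parent of $v$.

**Step 1: a budget for information.** Given a set of queried leaves, put $a_u=1$ for a queried leaf and $a_u=0$ for any other leaf. Going up the tree, define
$$J_v=\sum_{c\text{ child of }v}a_c,\qquad T_v=\frac{J_v}{N+J_v},\qquad a_v=NT_v .$$
As a function of $H_v$, the likelihood of the observations below $v$ is Gaussian with precision $J_v$ per coordinate. This follows by induction. Precisions add over children, and integrating out $W_v$ turns precision $J_v$ into $J_v/(1+J_v/N)=a_v$. Given $H_{v^-}$, the posterior precision of $W_v$ is then $N+J_v$. So $w_v=\sqrt N\,W_v$ has posterior covariance $(1-T_v)I_L$.

We have $J_v-a_v=J_vT_v\ge NT_v^2$. The sum of $J_v-a_v$ over $v$ telescopes to at most $\sum_{\text{leaves}}a_u\le Q$. Hence, for every set of at most $Q$ leaves,
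$$\sum_vT_v^2\le Q/N.\tag{7}$$
From now on, $T_v$ refers to the final set of queried leaves.

**Step 2: splitting the gain along the path.** Let $f_j(x)=\mathbb Ef(x+\sqrt{1-j/N}\,G)$. For $v$ at depth $j$, define
$$\zeta_v(w)=\sqrt N\,\big[f_j(H_{v^-}+w/\sqrt N)-f_{j-1}(H_{v^-})\big].$$
This function is 1-Lipschitz and has mean zero under $\mathcal N(0,I_L)$. If $U_j$ is the ancestor of $U$ at depth $j$, then
$$f(H_U)-\mathbb Ef(G)=N^{-1/2}\sum_{j=1}^N\zeta_{U_j}(w_{U_j}).$$
Let $\mathcal G^j_i$ be generated by the first $i$ observations and all the $W$'s at depths less than $j$. For $v$ at depth $j$, put $D_v=\mathbb E[\zeta_v(w_v)\mid\mathcal G_Q^j]$. Since $U$ is $\mathcal G^j_Q$-measurable,
$$\mathbb Ef(H_U)-\mathbb Ef(G)=\sqrt N\,\bar D,\qquad\bar D=\frac1N\sum_j\mathbb ED_{U_j}.\tag{8}$$

**Step 3: moments of $D_v$.** Fix $v$ at depth $j$. Each observation is linear in the Gaussian variables, and each query depends only on earlier observations. By successive conditioning, as in Appendix A, the posterior is the same as if the queried leaves had been fixed in advance. So
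$$w_v\mid\mathcal G^j_i\sim\mathcal N\big(y_i,(1-t_i)I_L\big),\qquad y_0=0,\qquad 0=t_0\le\dots\le t_Q=T_v<1 .$$
Here $t_i$ depends only on which leaves are the first $i$ queried, so it is $\mathcal G^j_{i-1}$-measurable. Given $\mathcal G^j_{i-1}$, the increment $y_i-y_{i-1}$ is $\mathcal N(0,(t_i-t_{i-1})I_L)$.

Interpolate $t_i$ linearly, and interpolate $y_i$ with independent Brownian bridges scaled by $\sqrt{t_i-t_{i-1}}$. On $[i-1,i]$, given the past, $y$ is then a Brownian motion with variance rate $t_i-t_{i-1}$.

Let $\theta(t,x)$ be the average of $\zeta_v$ under $\mathcal N(x,(1-t)I_L)$. This function is $\mathcal G_0^j$-measurable. For $t<1$ it solves the backward heat equation, with $\|\nabla_x\theta\|\le1$ and $\theta(0,0)=0$. By Itô's formula, $D_v=\theta(t_Q,y_Q)$ is the terminal value of a continuous martingale started at $0$, with quadratic variation at most $T_v\le 1$. For every integer $k\ge2$, it follows that
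$$\mathbb ED_v^{2k}\le(8k)^k\,\mathbb ET_v^k\le(8k)^k\,\mathbb ET_v^2 .$$
Let $\psi(y)=\sum_{k\ge2}\frac1{k!}\big(\frac{y^2}{16e}\big)^k$. Since $k^k\le e^kk!$,
$$\mathbb E\psi(D_v)\le\sum_{k\ge2}2^{-k}\,\mathbb ET_v^2\le\mathbb ET_v^2.\tag{9}$$

**Step 4: conclusion.** The function $\psi$ is convex and nonnegative. By Jensen's inequality, (9) and (7),
$$\psi(\bar D)\le\frac1N\sum_j\mathbb E\psi(D_{U_j})\le\frac1N\sum_v\mathbb E\psi(D_v)\le\frac Q{N^2}.$$
With $x=\bar D^2/(16e)$, we have $\psi(\bar D)=e^x-1-x\ge(e^{x/2}-1)^2$. Hence $\bar D^2\le32e\log(1+\sqrt Q/N)$. As $32e<100$, (8) gives the first inequality of the proposition. The second follows from $\log(1+x)\le x$. ∎

## D Proof of Theorem 6.2

### D.1 Part (i)

**Merging chunks.** For $N'\le N$, split the first $N$ chunks into $N'$ consecutive groups of at most $2N/N'$ chunks each. This leaves $\rho$ unchanged. We claim that the new statistics satisfy
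$$\kappa'\le64/N',\qquad\tau'\le4/d.\tag{10}$$

Let $A$ be a partial sum of a martingale and $\Delta$ the next increment, with $L^4$ norms $a$ and $b$. Expanding the square of $\|A+\Delta\|^2$ and using Hölder's inequality gives
$$\mathbb E\|A+\Delta\|^4\le a^4+6a^2b^2+4ab^3+b^4\le(a^2+4b^2)^2 .$$
The increment of a group thus has squared $L^4$ norm at most $4\cdot(2N/N')\cdot N^{-1}=8/N'$. This proves the bound on $\kappa'$.

Let $A_k$ be the sum of the $\Sigma_j$ over group $k$. The new covariance $\Sigma'_k$ is the conditional expectation of $A_k$ given the earlier groups. All these matrices are positive semidefinite, so
$$\tau'\le2\sum_k\mathbb E\operatorname{tr}\Big(\Sigma'_k\sum_{l\le k}\Sigma'_l\Big)=2\sum_k\mathbb E\operatorname{tr}\Big(A_k\sum_{l\le k}\Sigma'_l\Big)\le2\,\mathbb E\operatorname{tr}\Big(\sum_kA_k\sum_l\Sigma_l'\Big)\le2\sqrt{\tau\tau'} .$$
Hence $\tau'\le4\tau$, which proves (10).

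**Parameters.** Let $\gamma=r\sqrt\beta/24$, $q=\min(\sqrt Q,d)$ and $p=\gamma q/2$. Since $q\ge\Lambda$, we have $p\ge2$ for large $\Lambda_0$. Take
$$N'=\min(N,\lfloor p/2\rfloor),\qquad n=\lfloor p/N'\rfloor\ge2,\qquad m=\lceil N'/\gamma^2\rceil,\qquad s=\frac{68}{\gamma^2N'} .$$
The number of rollouts is at most $3nN'^2/\gamma^2\le3p^2/(2\gamma^2)\le Q$. Since $nN'\le d$, (10) gives $\kappa'+n\tau'\le68/N'=\gamma^2s$.

If $N'=N$, then $1+p/N\le n+2\le n^2$. Otherwise $N'\ge p/4$. In both cases,
$$N'\log n\ge\tfrac16N\log(1+p/N)\ge\tfrac{\gamma}{12}\Lambda,$$
where the last step uses concavity. The threshold $t$ of Prop. 5.1 therefore satisfies $t^2/2\ge c\Lambda$ for some $c=c(r,\beta)>0$. Its error term satisfies
$$\delta\le\frac r{2t}+(4/d)^{1/4}+11\gamma\le12\gamma$$
for large $\Lambda_0$, because $d\ge\Lambda$. Thus $4\delta^2/r^2\le\beta$, which proves (i).

### D.2 Two gradual models

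It suffices to treat $h=1$. For larger $h$, put $h-1$ filler tokens before, between and after the tokens used below. Each original token then yields $h$ distinct $h$-grams of its own, and all inner products are unchanged.

**The list model.** The chunks $C_j$ are independent and uniform in $\{1,\dots,b\}$, with $b\ge2$. The answer lists the tokens $(j,C_j)$ for $j\le N$. A direct computation gives
$$\|\Delta_j\|^2=\frac{1-1/b}N,\qquad\tau=\frac{b-1}{Nb^2},\qquad\rho(X)=1-\frac1b .$$
The model is $(N,d)$-gradual when $Nb\ge d$, and it has $b^N$ possible answers.

**The vote model.** The answer of leaf $u$ lists the tokens $(i,x_i)$ for $i\le L$, where $x=\operatorname{sign}(H_u+Z_u)$.

**Lemma D.1.** *There is $B=B(N,d)$ such that, for every $L\ge\max(d,30000)$, the vote model is $(N,d)$-gradual with probability at least $0.99$ over the tree.*

*Proof.* In suitable orthonormal coordinates, $\phi(x)$ is $x/\sqrt{2L}$ plus a fixed orthogonal vector.

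First consider the ideal process in which every draw of a chunk uses a fresh Gaussian vector. Let $H_j$ be its partial sum after $j$ steps. The conditional mean of $x_i$ is then $2\Phi(H_{j,i}/\sqrt{2-j/N})-1$, a 1-Lipschitz function of $H_{j,i}$. Comparing with an independent copy of the step shows that its increment has conditional variance at most $1/N$ and conditional fourth moment at most $12/N^2$. The coordinates are independent, so
$$\mathbb E\|\Delta_j\|^4\le\frac{1+12/L}{4N^2}\le\frac1{2N^2},\qquad\tau\le\frac1{4L}.$$
Moreover, $\rho(X)=\frac1{2L}\sum_i(2\Phi(H_{N,i})-1)x_i$. Since $\Phi(H_{N,i})$ is uniform on $[0,1]$, each summand has mean $1/3$. Hence $\mathbb E(\rho(X)-1/6)^2\le1/(4L)$.

We now transfer these $N+2$ moment bounds to the finite tree. In any product of inner products, each occurrence of a conditional mean $M_j$ can be replaced by $\phi$ of its own independent rollout without changing the expectation. Also, $\operatorname{tr}(\Sigma_j\Sigma_k)$ is the conditional mean of the squared inner product of the increments of two fresh drafts. So each statistic is the expectation of a bounded function of the answers of finitely many traces, sampled with a fixed branching pattern. The bound and the number of traces depend only on $N$.

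Draw two independent such samples on the same random tree. Except with probability $O_N(1/B)$, no two separately drawn chunks coincide. Their answers then have the law of two independent samples of the ideal process. Over the tree, each statistic therefore has mean within $O_N(1/B)$ of its ideal value and variance $O_N(1/B)$, uniformly in $L$.

For $B$ large in terms of $N$ and $d$, Chebyshev's inequality gives, with probability at least $0.99$,
$$\mathbb E\|\Delta_j\|^4\le N^{-2}\ \text{ for all }j,\qquad\tau\le1/d,\qquad\mathbb E(\rho(X)-1/6)^2\le1/57600 .$$
The last bound implies $\mathbb P(\rho(X)<1/8)\le24^2/57600=0.01$. ∎

### D.3 Part (ii)

Let $\Lambda_d=N\log(1+d/N)$ and $\Lambda_Q=N\log(1+\sqrt Q/N)$. Both are at least $\log2$, and $\Lambda$ is their minimum. We bound $\log(1/P_{FA})$ by a constant multiple of each.

**The bound in $d$.** If a gradual model has at most $k$ possible answers, a union bound gives $2/3\le kP_{FA}$. For $d\ge N$, use the list model with $b=\lceil d/N\rceil+1\le(1+d/N)^2$, so that $k\le e^{2\Lambda_d}$. For $d<N$, use a gradual vote model with $L=\max(\lceil d\rceil,30000)$. Then $k\le2^L$, while $\Lambda_d\ge d\log2$. In both cases $\log(1/P_{FA})=O(\Lambda_d)$.

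**The bound in $Q$: reduction to queried leaves.** Take $B$ from Lemma D.1, and an admissible $L$ with $B^{N+1}(3/4)^L\le0.01$. Run the generator on the random vote model. Its hidden chunks are uniform whatever the Gaussian variables are, so the generator can be simulated with $Q$ leaf queries.

Fix a leaf $u$. If $u$ is not queried, the output is unchanged when $Z_u$ is replaced by an independent copy. So the probability that $u$ is not queried and that its answer equals the output is at most
$$\mathbb E\prod_{i\le L}\Phi(|H_{u,i}|)=(3/4)^L .$$
Sum this over $u$. With probability at least $0.99\cdot\frac23-0.01>\frac12$, the output is the answer of a queried leaf and is detected. Let $U$ be a queried leaf whose answer is the output, or an arbitrary leaf if there is none.

**The bound in $Q$: from a detector to a Lipschitz function.** We may assume $P_{FA}<1/32$. Put $z=-\Phi^{-1}(16P_{FA})>0$, and include any coins of the detector in the key. Let $\alpha$ be the fraction of the $2^L$ sign texts accepted under a given key. Its mean is at most $P_{FA}$, so $\alpha\le8P_{FA}$ except with probability $1/8$.

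Fix such a key with $\alpha>0$, since nothing is detected when $\alpha=0$. The detector is model-agnostic, so the tree keeps its law. Define
$$f(x)=\Phi^{-1}\big(\mathbb P(\operatorname{sign}(x+Z)\text{ is accepted})\big),\qquad Z\sim\mathcal N(0,I_L).$$
By the Neyman–Pearson lemma, a set of probability $\Phi(a)$ under $\mathcal N(x,I)$ has probability at most $\Phi(a+\|x-x'\|)$ under $\mathcal N(x',I)$. So $f$ is 1-Lipschitz.

Let $\nu$ be a median of $f(G)$. Since $\mathbb E\Phi(f(G))=\alpha$, we have $\Phi(\nu)\le2\alpha$, and hence $\nu\le-z$. The Gaussian Poincaré inequality gives $\mathbb E|f(G)-\nu|\le\sqrt{\operatorname{Var}f(G)}\le1$. Applying Prop. 6.1 to the 1-Lipschitz function $(f+z)_+$ yields
$$\mathbb E(f(H_U)+z)_+\le1+10\sqrt{\Lambda_Q}.\tag{11}$$

Put $z_0=\sqrt{2\log(4Q)}$. When a leaf $u$ is first queried, $Z_u$ is independent of $H_u$ and of the past. So the probability that some queried leaf has $f(H_u)<-z_0$ and an accepted answer is at most $Q\,\Phi(-z_0)\le1/8$.

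If $z>z_0$, Markov's inequality and (11) bound $\mathbb P(f(H_U)\ge-z_0)$. Adding the three contributions,
$$\frac12\le\frac18+\frac18+\frac{1+10\sqrt{\Lambda_Q}}{z-z_0}.$$
In all cases, then, $z\le z_0+4+40\sqrt{\Lambda_Q}$. Since $\Lambda_Q\ge\log(1+\sqrt Q)$, this gives $z\le48\sqrt{\Lambda_Q}$. Finally, $16P_{FA}=\Phi(-z)$ implies $\log(1/P_{FA})=O(1+z^2)=O(\Lambda_Q)$. ∎
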